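# The convex sets onto which every incrementally scattering passive system can be projected

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Fueyo and Weiss proved that an incrementally scattering passive system stays well-posed and incrementally scattering passive when its state is confined to a closed convex set $K$ with nonempty interior. We replace the interior assumption by a necessary and sufficient condition. If the original state space $C$ has interior points, as it does in their theorem, then the conclusion holds for all systems if and only if $K$ meets the interior of $C$ and has nonempty interior in a closed affine subspace of finite codimension. For an arbitrary closed convex state space in a separable Hilbert space, the conclusion holds for all systems if and only if the pair $K\subset C$ has a certain separation property. In both cases it suffices to test gradient flows. The examples include a string with an equality constraint, and a compact state space on which the usual domain conditions for sums of maximal monotone operators fail.

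## 1. Introduction

We study state constraints for nonlinear infinite dimensional systems that are incrementally scattering passive. Informally, the difference of two trajectories of such a system can gain energy only from the difference of the inputs. Let $U,X,Y$ be real Hilbert spaces. For smooth data, a system $\Sigma$ of this type, with a closed convex state space $C\subset X$, is described by
$$\frac{d^+}{dt}x(t)\in[A\&B](x(t),u(t)),\qquad y(t)=[C\&D](x(t),u(t)),$$
where $[A\&B]$ may be unbounded and set-valued. Any two trajectories satisfy, for all $\tau\ge0$,
$$\|x_1(\tau)-x_2(\tau)\|^2+\int_0^\tau\|y_1-y_2\|^2dt\le\|x_1(0)-x_2(0)\|^2+\int_0^\tau\|u_1-u_2\|^2dt. \tag{1}$$
To keep the state in a closed convex set $K\subset C$, one projects the velocity onto the tangent cone of $K$:
$$\frac{d^+}{dt}x(t)\in\Pi_K\big(x(t),[A\&B](x(t),u(t))\big),\qquad y(t)=[C\&D](x(t),u(t)). \tag{2}$$
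We call $\Sigma$ *projectable onto $K$* if (2) defines an incrementally scattering passive system with state space $K$ (see Definition 6.1). The main theorem of Singh, Fueyo and Weiss [16, Theorem 6.1] says that every $\Sigma$ is projectable onto $K$ if $\operatorname{int}K\neq\emptyset$.

**The goal** of this paper is to find all the sets $K$ for which this is true. Theorem 6.2 gives the following answers.

1. Suppose that $\operatorname{int}C\neq\emptyset$, which is automatic under the hypothesis of [16]. Then every $\Sigma$ is projectable onto $K$ if and only if $K$ meets $\operatorname{int}C$ and has nonempty interior in a closed affine subspace of finite codimension. If $C=X$, then every other $K$ fails already for a linear conservative system.
2. For arbitrary $C$, every $\Sigma$ is projectable onto $K$ if $K$ has a separation property that we call *firmness in $C$*. If $X$ is separable, then firmness is also necessary.
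3. Suppose that $X$ is separable, $\operatorname{int}C\neq\emptyset$, and $K$ has more than one point and violates the condition in item 1. Then there is a system whose compatible initial states are dense in $K$, but for which (2) has no global solution at all.

We do not know whether firmness is necessary when $X$ is nonseparable and $\operatorname{int}C=\emptyset$.

Sets without interior are common in applications. A nontrivial linear equality constraint, such as a rigid link or a prescribed total mass, produces one. The state space itself has no interior if it is the positive cone of $L^2(0,1)$, or if an equality constraint has already been imposed.

For finite dimensional projected dynamical systems we refer to [10]. In Hilbert spaces, Cojocaru and Jonker [6] allow any closed convex $K$, but they require a Lipschitz vector field. Everywhere defined monotone perturbations of linear passive systems are treated in [17]. The proof in [16] rests on Rockafellar's sum theorem [13]. A more general sum theorem asks only that the difference of the two domains, or of their convex hulls, generate a cone that is a closed subspace; see Attouch, Riahi and Théra [1] and Simons [14]. The maximality needed for the "if" part of item 1 can also be derived from that theorem. Our contributions are the necessity statements and the criterion in item 2, which applies in cases where that domain condition fails (Example 7.2). Weaker sufficient conditions, such as those in [4], involve the individual operators, whereas firmness depends only on $C$ and $K$. Necessity of qualification conditions in convex optimization is studied in [8, 18]. The finite codimension property in item 1 characterizes the compactly epi-Lipschitzian convex sets, by a theorem of Borwein, Lucet and Mordukhovich [3].

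Like [16, 17], we work with the Lax–Phillips semigroup of $\Sigma$. For sufficiency we encode its maximal dissipative operator in one convex function on a dense subset of $C$. This adapts the convex representation method of Fitzpatrick [9], Penot [12] and Simons and Zălinescu [15]. The resulting function need not be lower semicontinuous. The main step for necessity is to show that an obstruction caused by such a function can always be reproduced by a lower semicontinuous one, and hence by a gradient flow.

Section 2 contains preliminaries, and Section 3 develops the geometry of firm sets. Section 4 treats projected inclusions without inputs. Section 5 recalls the local description of passive systems. The main theorem is in Section 6 and the examples are in Section 7.

## 2. Contraction semigroups and convex functions

The facts in this section can be found in [2, 5, 7]. A set-valued operator $\mathfrak A$ on a real Hilbert space $Z$ is *dissipative* if $\langle f_1-f_2,z_1-z_2\rangle\le0$ whenever $f_i\in\mathfrak Az_i$. It is *maximal dissipative* if, in addition, it has no proper dissipative extension. In these cases $-\mathfrak A$ is called monotone or maximal monotone, respectively.

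**Theorem 2.1 (Minty, Kōmura, Crandall–Pazy).** *Let $\lambda>0$. A dissipative operator $\mathfrak A$ is maximal if and only if $I-\lambda\mathfrak A$ is onto. In that case it determines a strongly continuous contraction semigroup on the convex set $\overline{\mathcal D(\mathfrak A)}$. A trajectory $z$ starting in $\mathcal D(\mathfrak A)$ stays there and is Lipschitz. At every $t\ge0$ its right derivative exists and is the element of least norm in $\mathfrak Az(t)$.*

*Every strongly continuous contraction semigroup on a nonempty closed convex set is determined in this way by exactly one maximal dissipative operator.*

Throughout, $K\subset C$ are nonempty closed convex subsets of $X$. For $x\in K$, the normal cone is
$$N_K(x)=\{n\in X:\langle n,k-x\rangle\le0\ \text{ for all }k\in K\},$$
and $N_K(x)=\emptyset$ for $x\notin K$. The tangent cone is the polar of $N_K(x)$, and $\Pi_K(x,v)$ is the projection of $v$ onto it. We apply $\Pi_K(x,\cdot)$ to sets elementwise. By Moreau's decomposition,
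$$\Pi_K(x,v)\ \text{ is the element of least norm in }\ v-N_K(x). \tag{3}$$

An *affine function* always means a continuous affine function $X\to\mathbb R$. A function is *coercive* if it is bounded below by $\varepsilon\|x\|-c$ for some $\varepsilon>0$ and $c\in\mathbb R$.

Let $\Gamma(C)$ be the set of lower semicontinuous convex functions $\psi:X\to(-\infty,\infty]$ whose domain $\operatorname{dom}\psi=\{\psi<\infty\}$ has closure $C$. For such $\psi$, the operator $-\partial\psi$ is maximal dissipative and its domain has closure $C$. We have $\partial(\psi+g)=\partial\psi+\partial g$ for every continuous convex $g:X\to\mathbb R$. If $\psi$ is coercive and finite somewhere on $K$, then it attains its minimum on $K$.

## 3. Firm subsets of a closed convex set

### 3.1. A separation property

We say that a convex set $D\subset C$ *surrounds* a point $x_1\in D$ if, for a dense set of points $a\in C$, there is $t>0$ with $x_1+t(a-x_1)\in D$.

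**Definition 3.1.** The set $K$ is *firm in $C$* if the following two conditions hold.

- **(F1)** Every affine function that is $\ge0$ on $K$ and $\le0$ on $C$ vanishes on $C$.
- **(F2)** If a bounded convex set $D\subset C\setminus K$ surrounds $x_1$, then there is an affine function $\ell$ with $\ell\ge0$ on $K$, $\ell\le0$ on $D$ and $\ell(x_1)<0$.

A *test function* is a convex function $\phi:C_0\to\mathbb R$, defined on a dense convex subset $C_0$ of $C$, such that $\phi\ge0$ on $C_0\cap K$. We assume no semicontinuity, and $C_0\cap K$ may be empty.

**Lemma 3.2.** *The set $K$ is firm in $C$ if and only if for every coercive test function $\phi:C_0\to\mathbb R$ there is an affine function $\ell$ such that*
$$\ell\ge0\ \text{ on }K,\qquad \ell\le\phi\ \text{ on }C_0. \tag{4}$$
*In that case $C_0\cap K$ is dense in $K$ for every dense convex subset $C_0$ of $C$.*

*Proof:* Let $K$ be firm and let $\phi$ be a coercive test function. If $\phi\ge0$, take $\ell=0$. Otherwise $D=\{\phi<0\}$ is nonempty, bounded, convex and disjoint from $K$, and it surrounds each of its points. Let $\ell_0$ be given by (F2). By (F1) and density, $\ell_0(a)>0$ for some $a\in C_0$.

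The convex set $\{(\ell_0(x),r):x\in C_0,\ r\ge\phi(x)\}\subset\mathbb R^2$ misses the quadrant $(0,\infty)\times(-\infty,0)$. Separating the two sets gives $\lambda,\mu\ge0$, not both zero, with $\lambda\ell_0\le\mu\phi$ on $C_0$. Evaluation at $a$ shows that $\mu>0$. Thus $\ell=\lambda\ell_0/\mu$ satisfies (4).

Conversely, suppose that (4) can always be achieved. If $C_0\cap K$ missed the open ball of radius $\rho$ around some $k\in K$, then $\|x-k\|^2-\rho^2$ would be a coercive test function on $C_0$. By (4) and continuity we would get $0\le\ell(k)\le-\rho^2$. This proves the density statement. Condition (F1) follows, because if $\ell$ violated it, then $C\cap\{\ell<0\}$ would be a dense convex subset of $C$ missing $K$.

Let $D$ and $x_1$ be as in (F2). Put
$$\phi(x)=\inf\{s>0:x-x_1\in s(D-x_1)\}-1$$
on the dense convex set of those $x\in C$ where this is finite. This function is convex, and it is coercive since $D$ is bounded. It is negative only at points of $D$, so it is a test function. Since $\phi\le0$ on $D$ and $\phi(x_1)=-1$, (4) gives (F2). $\square$

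### 3.2. Sets of finite codimension

We call a closed convex set *CEL* if it lies in a closed affine subspace of finite codimension and has nonempty interior in that subspace. The abbreviation stands for "compactly epi-Lipschitzian". The next lemma is essentially contained in [3]. We write $\mathbb RK=\{tk:t\in\mathbb R,\ k\in K\}$.

**Lemma 3.3.** *If $K$ is not CEL, then $\mathbb RK+F$ is meagre for every finite dimensional subspace $F\subset X$.*

*Proof:* After enlarging $F$ by a point of $K$ and translating $K$, we may assume that $0\in K$. Let $B_F$ be the closed unit ball of $F$. The set $\mathbb RK+F$ is the union of the closed sets $\pm n(K+B_F)$, $n\in\mathbb N$. Suppose that it is not meagre. Then $K+B_F$ has an interior point.

Let $E=\operatorname{span}K$ and let $F'$ be a complement of $F\cap E$ in $F$. Then $X=E\oplus F'$ algebraically. The projection $R$ onto $F'$ along $E$ is bounded on $K+B_F$, so it is continuous. Hence $E$ is closed and has finite codimension. Applying $I-R$, we see that $K+S$ has nonempty interior in $E$, where $S=(I-R)B_F$ is a bounded subset of $F\cap E$.

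Choose a polytope in $K$ that contains $0$ and whose span contains $F\cap E$. A relative interior point $k$ of this polytope satisfies $k+\varepsilon S\subset K$ for some $\varepsilon>0$. Thus $K$ contains $(k+\varepsilon(S+K))/(1+\varepsilon)$, so $K$ is CEL. $\square$

The following construction is in the spirit of von Neumann's examples of operator domains with trivial intersection [11].

**Lemma 3.4.** *Let $K'\subset X\setminus\{0\}$ be nonempty, closed and convex. Assume that $\mathbb RK'+F$ is meagre for every finite dimensional subspace $F$. Then there is a skew-adjoint operator $A$ on $X$ with $\mathcal D(A)\cap K'=\emptyset$.*

*Proof:* We construct finite dimensional subspaces $\{0\}=F_1\subset F_2\subset\cdots$ that miss $K'$. Given $F_n$, separate it strictly from the weakly compact convex set $\{x\in K':\|x\|\le n\}$. This gives $v_n\perp F_n$ with $\langle v_n,x\rangle\ge1$ on that set.

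If a finite dimensional subspace $F$ misses $K'$ and $a\notin\mathbb RK'+F$, then $F+\mathbb Ra$ has one more dimension and still misses $K'$. Such vectors $a$ are dense, by Baire's theorem. Adjoining $2n$ of them successively to $F_n$, we obtain $F_{n+1}$ with $\operatorname{dist}(v_j,F_{n+1})<1/n$ for all $j\le n$. The closure $X_1$ of $\bigcup F_n$ then contains every $v_j$.

Choose an increasing positive sequence $\omega_n\ge n\|v_n\|$. On the even dimensional space $F_{n+1}\ominus F_n$ choose a skew-adjoint isometry $J_n$. Let $A$ be the orthogonal sum of the operators $\omega_nJ_n$ and the zero operator on $X_1^\perp$. Since $v_n\in X_1\ominus F_n$, any $x\in\mathcal D(A)\cap K'$ would satisfy
$$1\le\langle v_n,x\rangle\le\|v_n\|\,\|Ax\|/\omega_n\le\|Ax\|/n$$
for all $n\ge\|x\|$. This is impossible. $\square$

**Proposition 3.5.**

(i) *If $K=C\cap L$, where $L$ is CEL and $0\in\operatorname{int}(C-L)$, then $K$ is firm in $C$.*

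(ii) *Let $\operatorname{int}C\neq\emptyset$. Then $K$ is firm in $C$ if and only if $K$ is CEL and meets $\operatorname{int}C$. If this fails, then some $\psi\in\Gamma(C)$ is identically $+\infty$ on $K$.*

*Proof:* (i) Let $L$ have nonempty interior in the affine subspace $l_0+E\supset L$, where $E$ is closed and has codimension $m<\infty$. Let $Q$ be the orthogonal projection onto $E^\perp$, and let $\phi:C_0\to\mathbb R$ be a test function. The set $QC$ has nonempty interior in $E^\perp$, and $QC_0$ is dense in it. So $C_0$ contains an $m$-simplex $S$ whose vertices have affinely independent images under $Q$. The map $(s,l)\mapsto s-l$ is a homeomorphism from $\operatorname{aff}S\times(l_0+E)$ onto $X$. Hence $S-L$ has an interior point.

Since $\phi$ is bounded above on $S$, the convex set
$$\Omega=\{(x-l,r):x\in C_0,\ l\in L,\ r>\phi(x)\}$$
has an interior point. It does not contain $(0,0)$, because $\phi\ge0$ on $C_0\cap L$. So there is $(v,\mu)\neq0$ such that $\langle v,x-l\rangle\le\mu r$ on $\Omega$, and necessarily $\mu\ge0$. If $\mu=0$, then $\langle v,\cdot\rangle\le0$ on $C-L$, which forces $v=0$. We may therefore take $\mu=1$. Now $\ell(x)=\langle v,x\rangle-\inf_{l\in L}\langle v,l\rangle$ satisfies (4).

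(ii) If $K$ is CEL and meets $\operatorname{int}C$, apply (i) with $L=K$.

If $K$ misses $\operatorname{int}C$, choose an affine $\ell$ with $\ell\ge0$ on $K$ and $\ell<0$ on $\operatorname{int}C$. Put $\psi=-1/\ell$ on $C\cap\{\ell<0\}$, and $\psi=\infty$ elsewhere.

If $K$ is not CEL, choose $b\notin K$. Lemmas 3.3 and 3.4 give a skew-adjoint $A$ whose domain misses $K-b$. Put $\psi(x)=\|A(x-b)\|^2$ on $C\cap(b+\mathcal D(A))$, and $\psi=\infty$ elsewhere. This function is lower semicontinuous since $A$ is closed. Its domain is dense in $C$ since $\operatorname{int}C$ is.

In both cases $\psi\in\Gamma(C)$ and $\operatorname{dom}\psi$ misses $K$. By Lemma 3.2, $K$ is not firm. $\square$

## 4. Projected differential inclusions

### 4.1. Well-posedness on firm sets

Let $W$ be a real Hilbert space, which will later contain the input and output functions. Put $Z=X\times W$ and $\mathcal K=K\times W$. A *solution* of
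$$\frac{d^+}{dt}z(t)\in\Pi_{\mathcal K}(z(t),\mathfrak Az(t)) \tag{5}$$
is a Lipschitz, right differentiable function $z:[0,\infty)\to\mathcal D(\mathfrak A)\cap\mathcal K$ that satisfies (5) for every $t\ge0$.

**Theorem 4.1.** *Let $K$ be firm in $C$, and let $\mathfrak A$ be maximal dissipative on $Z$ with $\overline{\mathcal D(\mathfrak A)}=C\times W$. Then:*

(i) *The operator $\mathfrak A-N_{\mathcal K}$ is maximal dissipative.*

(ii) *Its domain $\mathcal D(\mathfrak A)\cap\mathcal K$ is dense in $\mathcal K$, so it determines a contraction semigroup on $\mathcal K$.*

(iii) *For every initial state in this domain, the semigroup trajectory is the unique solution of (5).*

*Proof:* Put $M=-\mathfrak A$. Let $P:Z\to X$ be the coordinate projection, let $\Delta$ be the convex hull of $\mathcal D(M)$, and let
$$G=\operatorname{conv}\{(a,a^*,\langle a,a^*\rangle):a^*\in Ma\}\subset Z\times Z\times\mathbb R.$$
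Any two elements $(z,w,r)$ and $(z',w',r')$ of $G$ satisfy
$$r+r'\ge\langle z,w'\rangle+\langle z',w\rangle. \tag{6}$$
Indeed, for the generating triples this is the monotonicity of $M$, and both sides are affine in each triple. In particular, $r\ge\langle z,w\rangle$ on $G$.

For every open ball $V\subset W$, the set $P(\Delta\cap(X\times V))$ is convex and dense in $C$. By Lemma 3.2 it contains a dense subset of $K$. Hence $\Delta\cap\mathcal K$ is dense in $\mathcal K$. Fix any $k\in\Delta\cap\mathcal K$, and choose $w_0,r_0$ with $(k,w_0,r_0)\in G$.

(i) The operator $\mathfrak A-N_{\mathcal K}$ is clearly dissipative. We show that $0$ is in the range of $I+M+N_{\mathcal K}$. Applying this to $M-f$ for each $f\in Z$ then gives maximality, by Theorem 2.1.

Let $h(z)=\frac12\|z\|^2$ on $\mathcal K$ and $h=\infty$ elsewhere. Then $\partial h=I+N_{\mathcal K}$, and the conjugate $h^*(w)=\frac12\|w\|^2-\frac12\operatorname{dist}(w,\mathcal K)^2$ is continuous. On $P\Delta$ define the convex function
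$$\phi(x)=\inf\left\{r+\tfrac12\|z\|^2+h^*(-w):(z,w,r)\in G,\ Pz=x\right\}.$$
By (6) and the inequality $h^*(-w)\ge-\langle k,w\rangle-h(k)$, the quantity being minimized is at least
$$\tfrac12\|z\|^2+\langle z,w_0\rangle-r_0-h(k).$$
So $\phi$ is real-valued and coercive. If $x\in K$, then the same quantity is at least $\langle z,w\rangle+h(z)+h^*(-w)\ge0$. Thus $\phi$ is a coercive test function. Let $\ell$ satisfy (4).

The function $g(z,w)=\frac12\|z\|^2-\ell(Pz)+h^*(-w)$ is convex and continuous. By (4), $G$ misses the open convex set $\{(z,w,r):r<-g(z,w)\}$. A hyperplane separating these sets cannot be vertical, since $g$ is finite everywhere. So there are $\xi,\zeta\in Z$ and $c\in\mathbb R$ with
$$\langle z,\xi\rangle+\langle\zeta,w\rangle-c\le r\quad\text{on }G, \tag{7}$$
$$c\le g(z,w)+\langle z,\xi\rangle+\langle\zeta,w\rangle\quad\text{on }Z\times Z. \tag{8}$$
In (8) take the infimum over $z\in\mathcal K$ and $w\in Z$. Using $\ell\ge0$ on $K$, the identity $h^{**}=h$ and Fenchel's inequality, we get
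$$c\le-h^*(-\xi)-h(\zeta)\le\langle\zeta,\xi\rangle. \tag{9}$$
By (7) and (9), whenever $a^*\in Ma$,
$$\langle a-\zeta,a^*-\xi\rangle\ge\langle\zeta,\xi\rangle-c\ge0.$$
Since $M$ is maximal, $\xi\in M\zeta$. The choice $(a,a^*)=(\zeta,\xi)$ now shows that $c=\langle\zeta,\xi\rangle$. So equality holds throughout (9), which means that $-\xi\in\partial h(\zeta)$. Therefore $0\in\zeta+M\zeta+N_{\mathcal K}(\zeta)$.

(ii) By (i), for $\lambda>0$ we can write $k=z_\lambda+\lambda(m_\lambda+n_\lambda)$ with $m_\lambda\in Mz_\lambda$ and $n_\lambda\in N_{\mathcal K}(z_\lambda)$. From (6),
$$\|k-z_\lambda\|^2\le\lambda\langle m_\lambda,k-z_\lambda\rangle\le\lambda\big(r_0-\langle z_\lambda,w_0\rangle\big).$$
Hence $z_\lambda\to k$ as $\lambda\to0$. Since $k$ was an arbitrary point of the dense set $\Delta\cap\mathcal K$, this proves (ii).

(iii) Write the element of least norm in $\mathfrak Az-N_{\mathcal K}(z)$ as $v-n$, with $v\in\mathfrak Az$ and $n\in N_{\mathcal K}(z)$. It also has least norm in $v-N_{\mathcal K}(z)$, so it equals $\Pi_{\mathcal K}(z,v)$ by (3). Thus the semigroup trajectory solves (5). By (3) and dissipativity, the distance between two solutions is nonincreasing, which gives uniqueness. $\square$

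### 4.2. Gradient flows on sets that are not firm

For $\psi\in\Gamma(C)$, consider the following case of (5), with $W=\{0\}$:
$$\frac{d^+}{dt}x(t)\in\Pi_K\big(x(t),-\partial\psi(x(t))\big). \tag{10}$$

**Theorem 4.2.** *Suppose that $K$ is not firm in $C$.*

(i) *If $X$ is separable or $\operatorname{int}C\neq\emptyset$, then there is $\psi\in\Gamma(C)$ such that $\mathcal D(\partial\psi)\cap K$ is empty or contains a point from which no solution of (10) starts.*

(ii) *If $X$ is separable, $\operatorname{int}C\neq\emptyset$ and $K$ has more than one point, then there is $\psi\in\Gamma(C)$ such that $\mathcal D(\partial\psi)\cap K$ is dense in $K$ and (10) has no solution.*

The proof uses two lemmas.

**Lemma 4.3.** *Let $q$ minimize $\psi\in\Gamma(C)$ on $K$, with $\psi(q)<\infty$.*

(a) *If a solution of (10) starts from $q$, then $0\in\partial\psi(q)+N_K(q)$.*

(b) *If $\partial\psi(q)=\emptyset$, then (10) with $\tilde\psi=\psi+\|\cdot-q\|$ in place of $\psi$ has no solution.*

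*Proof:* By (3), a solution of (10) satisfies
$$\frac12\frac{d^+}{dt}\|x(t)-q\|^2\le\psi(q)-\psi(x(t))\le0.$$
A solution starting from $q$ is therefore constant, which gives (a). For $\tilde\psi$, the middle term is at most $-\|x(t)-q\|$, so every solution equals $q$ after a finite time. But $\partial\tilde\psi(q)=\emptyset$ by the sum rule. This gives (b). $\square$

**Lemma 4.4.** *Let $X$ be separable and let $\phi:C_0\to\mathbb R$ be a test function. Suppose that $y_m\in C_0$, $\phi(y_m)\le-1$ and $y_m\to p\in K$. Then there is $\psi\in\Gamma(C)$, finite on a dense subset of $C_0\cap K$, that attains a finite minimum on $K$ at a point $q$ with $\partial\psi(q)=\emptyset$.*

*Proof:* Since $y_m\notin K$, we may assume that $c_m=\|y_m-p\|^{1/2}$ lies in $(0,1)$. Choose a sequence $(a_j)_{j\ge1}$ in $C_0$ that is dense in $C$ and contains a dense subset of $C_0\cap K$. Put $\beta_j=|\phi(a_j)|+\|a_j\|^2+j$ and
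$$\Lambda=\{(a_j,\beta_j):j\ge1\}\cup\{(y_m,-c_m):m\ge1\}.$$
Every $(a,\beta)\in\Lambda$ satisfies $\beta>\phi(a)$ and $\beta\ge\|a\|^2-c$, for a fixed constant $c$.

Let $\psi$ be the function whose epigraph is the closure of $\operatorname{conv}\Lambda+(\{0\}\times[0,\infty))$. Then $\psi\in\Gamma(C)$ is coercive, it is finite at each $a_j$, and $\psi(p)\le0$. So it has a minimizer $q$ on $K$, and $\psi(q)\le0$.

Suppose that $\partial\psi(q)\neq\emptyset$. Then there is an affine $\ell\le\psi$ with $\ell(q)=\psi(q)$. If $\kappa$ is its Lipschitz constant, then $\ell(p)\le-c_m+\kappa c_m^2$ for all $m$, so $\ell(p)<0$. It follows that
$$-c_m-\ell(y_m)\to-\ell(p)>0.$$
Also $(\beta_j-\ell(a_j))/(1+\|a_j\|)\to\infty$, because $\|a_j\|^2+j\ge\frac12\sqrt j\,(1+\|a_j\|)$. Consequently the set $\Lambda_0$ of points of $\Lambda$ on the graph of $\ell$ is finite, and for some $\varepsilon>0$,
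$$\beta-\ell(a)\ge\varepsilon(1+\|a\|)\qquad\text{for all }(a,\beta)\in\Lambda\setminus\Lambda_0. \tag{11}$$

Since $\psi(q)=\ell(q)$, there are $(x_n,r_n)\in\operatorname{conv}\Lambda$ with $x_n\to q$ and $r_n-\ell(x_n)\to0$. By (11), the total weight of $\Lambda\setminus\Lambda_0$ in these convex combinations tends to zero, and so does its contribution to $x_n$. Passing to a subsequence, we obtain $q$ as a finite convex combination $\sum t_ib_i$, where $(b_i,\gamma_i)\in\Lambda_0$. In particular $q\in C_0\cap K$, and
$$\psi(q)=\ell(q)=\sum t_i\gamma_i>\sum t_i\phi(b_i)\ge\phi(q)\ge0.$$
This contradicts $\psi(q)\le0$. $\square$

*Proof of Theorem 4.2:* (i) If $\operatorname{int}C\neq\emptyset$, use Proposition 3.5(ii). Now let $X$ be separable, and suppose that no $\psi$ as in (i) exists. Then every $\psi\in\Gamma(C)$ is finite somewhere on $K$, and (10) always has a solution. By Lemma 4.3(b), any minimizer $q$ of any $\psi\in\Gamma(C)$ on $K$ lies in $\mathcal D(\partial\psi)$. By Lemma 4.3(a), it then satisfies
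$$0\in\partial\psi(q)+N_K(q). \tag{12}$$

Let $\phi$ be a coercive test function, extended by $+\infty$, and let $\bar\phi$ be its lower semicontinuous hull. Then $\bar\phi\in\Gamma(C)$ is coercive. If $\bar\phi(p)<0$ for some $p\in K$, then Lemma 4.4 applies to a positive multiple of $\phi$ and contradicts (12). So $\bar\phi\ge0$ on $K$.

Let $q$ minimize $\bar\phi$ on $K$. By (12) there is $v\in\partial\bar\phi(q)$ with $-v\in N_K(q)$. Then $\ell(x)=\bar\phi(q)+\langle v,x-q\rangle$ satisfies (4). By Lemma 3.2, $K$ is firm, contrary to the assumption.

(ii) *Step 1.* We construct a test function as in Lemma 4.4 for which $C_0\cap K$ is dense in $K$. Fix $p\in K$. By Proposition 3.5(ii), there are two cases.

If $K$ misses $\operatorname{int}C$, take an affine $\ell$ that is zero on $K$ and negative on $\operatorname{int}C$. Put $\phi=-1$ on $C\cap\{\ell<0\}$ and $\phi=0$ on the rest of $C$. This function is convex and has the required properties.

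Suppose instead that $K$ is not CEL. Choose a sequence $(a_n)$ that is dense in $C$ and contains a dense subset of $K$. Starting from $\Lambda_0=\emptyset$, we construct increasing finite sets $\Lambda_n\subset C\times[-1,\infty)$ whose convex hulls miss $K^-=K\times(-\infty,0]$.

Let $F$ be the span of the first coordinates of $\Lambda_{n-1}$. By Lemma 3.3 there is $y_n\in\operatorname{int}C$ outside $\mathbb RK+F$ with $\|y_n-p\|<1/n$. No point $ty_n+f$ with $t>0$ and $f\in F$ lies in $K$. So the compact set $H=\operatorname{conv}(\Lambda_{n-1}\cup\{(y_n,-1)\})$ misses $K^-$, and it has positive distance from $K^-$.

Let $\beta>0$. If $(1-t)\gamma+t(a_n,\beta)\in K^-$ with $\gamma\in H$ and $t\in[0,1]$, then $t\le1/\beta$. Moreover, $(1-t)\gamma+t(a_n,0)$ is then a point of $K^-$ at distance $O(1/\beta)$ from $H$. This is impossible for large $\beta$. For such $\beta$, put $\Lambda_n=\Lambda_{n-1}\cup\{(y_n,-1),(a_n,\beta)\}$.

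The required test function is $\phi(x)=\inf\{r:(x,r)\in\bigcup_n\operatorname{conv}\Lambda_n\}$, on the set where this is finite.

*Step 2.* Apply Lemma 4.4, and add $\|\cdot-q\|^2$ to the resulting function. We obtain $\psi_0\in\Gamma(C)$ that is strictly convex on its domain and finite on a dense subset of $K$. It is minimized on $K$ at $q$, and $\partial\psi_0(q)=\emptyset$. We now increase $\psi_0$ so as to create subgradients on a dense subset of $K$.

Let $(b_n)$ be dense in $\operatorname{dom}\psi_0$, and let $(V_n)$ be a base of nonempty relatively open subsets of $K$. We define strictly convex functions $\psi_n\in\Gamma(C)$, all with the same domain, and finite subsets $S_n$ of that domain. We start with $S_0=\{q\}$.

Since $K$ has no isolated points, we can choose $k_n\in(V_n\cap\operatorname{dom}\psi_0)\setminus S_{n-1}$. The largest convex function that is $\le\psi_{n-1}$ on $S_{n-1}$ is polyhedral, hence it is the supremum of its affine minorants. By strict convexity, its value at $k_n$ (possibly $+\infty$) exceeds $\psi_{n-1}(k_n)$. So for a suitable affine $\ell_n$ and a small $\varepsilon_n>0$, the function $g_n=\ell_n+\varepsilon_n\|\cdot-k_n\|^2$ satisfies
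$$g_n(k_n)>\psi_{n-1}(k_n),\qquad g_n<\psi_{n-1}\ \text{ on }S_{n-1}.$$

Put $\psi_n=\max(\psi_{n-1},g_n)$. By lower semicontinuity, $\psi_n=\psi_{n-1}$ near $q$, so $\partial\psi_n(q)=\emptyset$ by induction. By the sum rule, $q$ does not minimize $\psi_n+n\|\cdot-q\|$ on $X$. Choose $x_n$ with
$$\psi_n(x_n)<\psi_0(q)-n\|x_n-q\|, \tag{13}$$
and put $S_n=S_{n-1}\cup\{k_n,b_n,x_n\}$.

The function $\psi_\infty=\sup_n\psi_n$ agrees with $\psi_n$ on $S_n$. Hence it belongs to $\Gamma(C)$ and is minimized on $K$ at $q$. By (13), $\partial\psi_\infty(q)=\emptyset$. On the other hand, $g_n\le\psi_\infty$ with equality at $k_n$, so $\nabla g_n(k_n)\in\partial\psi_\infty(k_n)$. By Lemma 4.3(b), $\psi=\psi_\infty+\|\cdot-q\|$ has the properties stated in (ii). $\square$

## 5. Incrementally scattering passive systems

Put $\mathcal U=L^2([0,\infty);U)$ and $\mathcal Y=L^2((-\infty,0];Y)$. An *incrementally scattering passive system* with state space $C$ assigns to each $(x_0,u)\in C\times\mathcal U$ a continuous state trajectory $x:[0,\infty)\to C$ with $x(0)=x_0$, and an output $y\in L^2_{\rm loc}([0,\infty);Y)$. The assignment must satisfy (1). It must also be time invariant: the data $(x(\tau),u(\tau+\cdot))$ produce $x(\tau+\cdot)$ and $y(\tau+\cdot)$. This is equivalent to the definition in [16, Section 5], since (1) implies causality and continuous dependence on the data.

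The *Lax–Phillips semigroup* of the system acts on $C\times\mathcal Y\times\mathcal U$ by
$$(x_0,y_0,u)\mapsto(x(t),y_t,u(t+\cdot)).$$
Here $y_t(s)=y(t+s)$ for $-t<s\le0$, and $y_t(s)=y_0(t+s)$ for $s\le-t$. It is a strongly continuous contraction semigroup, so it is determined by a maximal dissipative operator $\mathfrak A$. We use the following description of $\mathfrak A$, from [16, Theorem 5.3 and the formulas after it].

**Theorem 5.1.** *There are a set-valued operator $[A\&B]$ with values in $X$ and a single-valued operator $[C\&D]$ with values in $Y$, both defined on a set $\mathcal D([A\&B])\subset C\times U$, with the following property. The domain of $\mathfrak A$ consists of the triples $(x,y,u)$ such that $y$ and $u$ are of class $H^1$, $(x,u(0))\in\mathcal D([A\&B])$ and $y(0)=[C\&D](x,u(0))$. For such triples,*
$$\mathfrak A(x,y,u)=[A\&B](x,u(0))\times\{y'\}\times\{u'\}.$$

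Let $f_i\in[A\&B](x_i,v_i)$ and $w_i=[C\&D](x_i,v_i)$ for $i=1,2$. Applying the dissipativity of $\mathfrak A$ with $y_i(s)=e^sw_i$ and $u_i(s)=e^{-s}v_i$ gives
$$2\langle f_1-f_2,x_1-x_2\rangle+\|w_1-w_2\|^2\le\|v_1-v_2\|^2. \tag{14}$$

We need two special kinds of systems. In the *gradient system* of $\psi\in\Gamma(C)$, the state follows the semigroup determined by $-\partial\psi$, and $y=0$. For a skew-adjoint $A$, the system $\dot x=Ax$, $y=u$ is linear and *conservative*, meaning that the map $(x_0,u|_{[0,\tau]})\mapsto(x(\tau),y|_{[0,\tau]})$ is unitary for each $\tau$. In both cases the Lax–Phillips semigroup is the product of the state semigroup and a shift semigroup. The uniqueness in Theorem 2.1 shows that $[A\&B](x,v)$ equals $-\partial\psi(x)$ and $Ax$, respectively.

## 6. Projected systems associated with a passive system

A pair $(x_0,u)$ is *compatible* if $x_0\in K$, $u\in H^1((0,\infty);U)$ and $(x_0,u(0))\in\mathcal D([A\&B])$. A *solution* for this pair is a Lipschitz, right differentiable function $x:[0,\infty)\to K$ with $x(0)=x_0$, such that $(x(t),u(t))\in\mathcal D([A\&B])$ and the inclusion in (2) holds for every $t\ge0$.

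**Definition 6.1.** The system $\Sigma$ is *projectable onto $K$* if:

- the compatible pairs are dense in $K\times\mathcal U$;
- each compatible pair has a unique solution;
- there is an incrementally scattering passive system $\Sigma^K$ with state space $K$ whose state and output, for compatible pairs, are given by (2).

These are the properties obtained in [16, Theorem 6.1] and its proof. The first one ensures that (2) determines $\Sigma^K$.

**Theorem 6.2.** *Let $K\subset C$ be nonempty closed convex subsets of a real Hilbert space $X$. Consider the following statements.*

(a) *$K$ is firm in $C$.*

(b) *Every incrementally scattering passive system with state space $C$ is projectable onto $K$.*

(c) *Every gradient system with state space $C$ is projectable onto $K$.*

(d) *$K$ meets $\operatorname{int}C$, and $K$ is a subset with nonempty interior of a closed affine subspace of finite codimension.*

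*Then* (d) $\Rightarrow$ (a) $\Rightarrow$ (b) $\Rightarrow$ (c). *Moreover:*

(i) *If $\operatorname{int}C\neq\emptyset$, then* (a)–(d) *are equivalent.*

(ii) *If $X$ is separable, then* (a)–(c) *are equivalent.*

(iii) *If $C=X$ and* (d) *fails, then some linear conservative system with $U=Y=\mathbb R$ is not projectable onto $K$.*

(iv) *Suppose that $X$ is separable, $\operatorname{int}C\neq\emptyset$, $K$ has more than one point and* (d) *fails. Then there is a gradient system whose compatible pairs are dense in $K\times\mathcal U$, while none of them has a solution.*

If $\operatorname{int}K\neq\emptyset$, then (d) holds with codimension zero, and we recover [16, Theorem 6.1].

*Proof:* The implication (d) $\Rightarrow$ (a) is part of Proposition 3.5, and (b) $\Rightarrow$ (c) is trivial.

We prove (a) $\Rightarrow$ (b). Apply Theorem 4.1 to the operator $\mathfrak A$ of Theorem 5.1, with $W=\mathcal Y\times\mathcal U$. The compatible pairs are exactly the pairs $(x_0,u)$ such that $(x_0,y_0,u)\in\mathcal D(\mathfrak A)\cap\mathcal K$ for some $y_0$. By Theorem 4.1(ii), they are dense in $K\times\mathcal U$.

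Let $(x(t),y_t,u_t)$ be the solution of (5) starting from such a triple. The projection $\Pi_{\mathcal K}$ acts only on the first component, so $\frac{d^+}{dt}u_t=u_t'$. The function $t\mapsto u(t+\cdot)$ solves the same equation, and differentiation is a dissipative operator on $\mathcal U$ with domain $H^1$. Hence $u_t=u(t+\cdot)$, and in particular $u_t(0)=u(t)$. The first component of (5) now says that $x$ is a solution for $(x_0,u)$.

By (3) and the monotonicity of $N_K$, inequality (14) remains true when $x_i\in K$ and $f_i\in\Pi_K(x_i,[A\&B](x_i,v_i))$. Let $x$ be any solution, with Lipschitz constant $\kappa$, and define $y$ by (2). Applying (14) at two times gives
$$\|y(t)-y(s)\|^2\le\|u(t)-u(s)\|^2+4\kappa^2|t-s|,$$
so $y$ is continuous. Applying (14) to two solutions at the same time, and integrating, gives (1). In particular, solutions are unique. A time shift of a solution is a solution, so uniqueness gives time invariance.

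By (1), the map $(x_0,u)\mapsto(x,y)$ extends by continuity from the compatible pairs to $K\times\mathcal U$. The states converge uniformly and the outputs converge in $L^2$, on every bounded interval. Continuity of $x$, time invariance and (1) pass to the limit. The extension is the required system $\Sigma^K$.

Next, suppose that (c) holds. Then for every $\psi\in\Gamma(C)$ the set $\mathcal D(\partial\psi)\cap K$ is nonempty, and a solution of (10) starts from each of its points. If $X$ is separable or $\operatorname{int}C\neq\emptyset$, then Theorem 4.2(i) gives (a). Together with Proposition 3.5(ii), this proves (i) and (ii). Part (iv) follows from (i) and Theorem 4.2(ii).

It remains to prove (iii). Here $K$ is not CEL. Suppose first that $K$ contains a point $k\neq0$. By Lemma 3.3, the set $K'=\{x\in K:\|x-k\|\le\|k\|/2\}$ satisfies the assumptions of Lemma 3.4. Let $A$ be the resulting operator. The compatible pairs of the system $\dot x=Ax$, $y=u$ are not dense in $K\times\mathcal U$.

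Finally, let $K=\{0\}$. Then $X$ is infinite dimensional, so we may write $X=L^2(0,1)\oplus X'$. Keep the second component of the state constant. On the first component take the conservative delay line
$$\partial_tw=-\partial_\xi w,\qquad w(0,t)=u(t),\qquad y(t)=w(1,t).$$
For this system $(0,v)\in\mathcal D([A\&B])$ if and only if $v=0$. So the pair $x_0=0$, $u(t)=te^{-t}$ is compatible and has no solution. $\square$

## 7. Examples

### 7.1. A string with two linked points

The boundary controlled string of [16, Section 7] is a linear scattering passive system. Its state is the pair $(w,\dot w)$ in
$$X=\{w\in H^1(0,\pi):w(\pi)=0\}\times L^2(0,\pi),$$
with the energy norm. Let $0<a_1<a_2<\pi$ and $d>0$. We require two points to have equal displacement, and we place the string between two walls:
$$K=\{(w,\dot w)\in X:w(a_1)=w(a_2),\ |w(\xi)|\le d\ \text{ for all }\xi\}.$$
This set has empty interior. Since $|w(\xi)|\le\sqrt\pi\,\|w'\|_{L^2}$, it is a neighbourhood of $0$ in the closed hyperplane $w(a_1)=w(a_2)$. By Theorem 6.2, the projected system is well-posed and incrementally scattering passive.

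The same conclusion holds for any consistent finite family of continuous linear equalities and inequalities. Indeed, the corresponding set is the product of a finite dimensional convex set and a closed subspace of finite codimension, so it is CEL.

In contrast, the set defined by the speed limit $|\dot w|\le1$ almost everywhere is not CEL: its affine hull is dense and its interior is empty. By Theorem 6.2(iii), a well-posedness result for this constraint must use more about the system than passivity.

### 7.2. State spaces without interior points

**Example 7.1.** Let $C$ be the positive cone of $L^2(0,1)$, and let $L=\{x:\int_0^1x=1\}$. Then $C-L=\{x:\int_0^1x\ge-1\}$ is a neighbourhood of $0$. By Proposition 3.5(i) and Theorem 6.2, every incrementally scattering passive system with state space $C$ is projectable onto the set $C\cap L$ of probability densities.

**Example 7.2.** In $X=\ell^2$, with standard basis $(e_n)$, let
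$$C=\Big\{x:\sum_nn|x_n|\le1\Big\},\qquad K=\Big\{x\in C:n|x_n|\le\tfrac12\ \text{ for all }n\Big\}.$$
Condition (F1) holds because the affine hull of $K$ is dense. The set $C\setminus K$ is the disjoint union of the relatively open sets $C\cap\{\pm nx_n>\frac12\}$. A convex subset of $C\setminus K$ is connected, so it lies in one of them. Thus (F2) holds with $\ell(x)=\frac12\mp nx_n$. Every incrementally scattering passive system with state space $C$ is therefore projectable onto $K$.

Here $C$ is compact. For any nonempty $D\subset C$, the cone generated by $D-K$ is meagre and has dense span, so it is not a closed subspace. Hence the domain condition of [1, 14] fails for every system with state space $C$.

The set $K$ also cannot be written as $C\cap L$ with $L$ CEL. Such an $L$ would have nonempty interior, because it contains $K$. Since $K=-K$ has dense span, no closed hyperplane supports $L$ at $0$, so $0\in\operatorname{int}L$. But the points $e_n/n\in C\setminus K$ converge to $0$.

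**Example 7.3.** Nonempty interior relative to $C$ is not sufficient. In $\ell^2$ let
$$C=\{x:|x_n|\le4^{-n}\text{ for all }n\},\qquad f(x)=\sum_n2^nx_n,\qquad K=C\cap\{f\le0\}.$$
The function $f$ is continuous on $C$, so $K$ has nonempty interior in $C$. The bounded convex set $D=C\setminus K$ surrounds each of its points.

An affine $\ell$ that is $\ge0$ on $K$ and $\le0$ on $D$ vanishes on $C\cap\{f=0\}$. So $\ell=\langle v,\cdot\rangle$ for some $v\in\ell^2$. Testing with small multiples of $2^{-n}e_n-2^{-1}e_1$ shows that $2^{-n}v_n$ is constant, which forces $v=0$. Thus (F2) fails. By Theorem 6.2(ii), some gradient system with state space $C$ is not projectable onto $K$.
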